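# Description Length of the Trace Ratio Path

Claude

*Autonomous unpublished manuscript*

**Abstract**—The trace ratio (TR) criterion for dimensionality reduction usually comes with a parameter to tune, either a regularizer or the weight in the equivalent trace difference. In this brief, we determine how much information about the two scatter matrices the resulting path of optimal values holds. Let the matrices be $m\times m$, positive semidefinite, and of norm at most one. Let the numerator matrix have rank at most $r$, and let the reduced dimensionality be $d\le m/2$. For every additive accuracy $\varepsilon\le(2rd)^{-C}$, where $C$ is an absolute constant, we prove that
$$\Theta\big(r\cdot\min\{m,\ r\log^2(1/\varepsilon)\}\cdot\log(1/\varepsilon)\big)$$
bits are necessary and sufficient to describe the path in the worst case. Without a rank restriction, this function of one variable therefore needs the same order of bits as the matrices themselves, already at inverse polynomial accuracy. With a rank restriction, the whole path is captured by one core problem, whose size is optimal in the same range of parameters. The main tool is a stable interpolation theorem: near a suitable base function, the largest eigenvalue of an $n\times n$ symmetric pencil can be prescribed independently at $\Omega(n^2)$ points, with an inverse polynomial margin.

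**Index Terms**—Dimensionality reduction, trace ratio (TR), regularization path, metric entropy, hyperbolic polynomial.

## I. INTRODUCTION

Linear discriminant analysis (LDA) and the graph embedding methods [4] summarize a data set by two positive-semidefinite $m\times m$ matrices $S_p$ and $S_l$. The trace ratio (TR) criterion then selects an $m\times d$ matrix $W$ with orthonormal columns by maximizing $\mathrm{Tr}[W^TS_pW]/\mathrm{Tr}[W^TS_lW]$. The standard solvers [1]–[3] reduce this task to the study of one scalar function, the trace difference function $f(\lambda)$.

The zero of $f$ is the optimal ratio, but the rest of the function matters too. Its value at $\lambda=1$ is the maximum margin criterion (MMC) [5], and other values give MMC with other weights. A singular $S_l$ is often replaced by $S_l+\gamma I$, and $f$ determines the optimal ratio for every $\gamma$. Thus $f$ describes the whole path of problems among which a user must choose.

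Jia, Nie, and Zhang [1] set out to understand this function. They proved that it is convex and decreasing, and their decomposed Newton's method models it locally by $m$ straight lines. A basic global question remains. How much of the data does $f$ depend on, and how small can a model of the entire path be?

If the matrices commute, $2m$ numbers suffice. In general there are about $m^2$ parameters, but counting them does not answer the question, since most of them might affect $f$ only by exponentially small amounts.

We answer the question for matrices of norm at most one, with $\operatorname{rank}S_p\le r$, $d\le m/2$, and additive accuracy $\varepsilon\le(2rd)^{-C}$. Put
$$L=\ln(1/\varepsilon),\qquad D=\min\{m,\ rL^2\}. \tag{1}$$
We prove that the worst-case description length of the path is $\Theta(rDL)$ bits. This has two consequences.

1. For $r=m$, the answer is $\Theta(m^2L)$. No summary of the path saves more than a constant factor over storing both matrices.
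2. For LDA with $c$ classes and $m\ge cL^2$, the answer is $\Theta(c^2L^3)$, whatever $m$ is. One core problem of size $\Theta(cL^2)$ serves all parameter values, and no smaller order of size is possible.

The lower bound is the main contribution. The constant $C$ is large, and we have not optimized it. However, for $r=m$ and fixed $d$, we also show that $f$ holds polynomially more information than in the commuting case at every accuracy $m^{-a}$ with $a>2$. All results are worst-case theorems, and we report no experiments.

Section II gives the definitions and reviews earlier work. Section III proves the stable interpolation theorem, and Section IV determines the description length. Section V relates the results to existing methods, and Section VI concludes.

## II. THE TRACE RATIO PATH

### A. Trace Ratio, Trace Difference, and Description Length

All matrices are real. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Implied constants are absolute unless stated otherwise.

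For $1\le r\le m$, let $\mathcal P(m,r)$ be the set of pairs of symmetric $m\times m$ matrices with
$$0\preceq S_p\preceq I,\qquad 0\preceq S_l\preceq I,\qquad \operatorname{rank}S_p\le r.$$
After scaling, the between-class and within-class covariances of $c$ classes belong to $\mathcal P(m,r)$ with $r=\min\{m,c-1\}$. Conversely, every such pair arises in this way. One takes as class means a linear image of a regular simplex, and surrounds each mean by the columns of $\pm\sqrt m\,S_l^{1/2}$.

**Definition 1 (Path):** For a pair in $\mathcal P(m,r)$ and $1\le d<m$, the trace difference function and the regularized TR value are
$$f(\lambda)=\max_{W^TW=I_d}\mathrm{Tr}[W^T(S_p-\lambda S_l)W], \tag{2}$$
$$\lambda^*(\gamma)=\max_{W^TW=I_d}\frac{\mathrm{Tr}[W^TS_pW]}{\mathrm{Tr}[W^T(S_l+\gamma I)W]},\qquad\gamma>0. \tag{3}$$

The value $f(\lambda)$ is the sum of the $d$ largest eigenvalues of $S_p-\lambda S_l$. The value $\lambda^*(\gamma)$ lies in $[0,1/\gamma]$ and is the unique zero of
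$$\lambda\mapsto f(\lambda)-d\gamma\lambda; \tag{4}$$
see [1], [2]. By (2), all difference quotients of (4) lie between $-d(1+\gamma)$ and $-d\gamma$.

**Definition 2 (Description Length):** Let $H_{\rm TD}=H_{\rm TD}(m,r,d,\varepsilon)$ be the least number of bits into which every pair in $\mathcal P(m,r)$ can be encoded so that $f(\lambda)$ can be decoded within $\varepsilon$ for all $\lambda\in[0,1]$. Define $H_{\rm TR}$ in the same way, requiring $\lambda^*(\gamma)$ within $\varepsilon$ for all $\gamma\ge\varepsilon$.

The encoder and decoder are unrestricted, so these quantities are metric entropies in the uniform norm. A family of $J$ paths with pairwise distances greater than $2\varepsilon$ forces at least $\log_2J$ bits.

We will use the following solution of the Lax conjecture.

**Theorem 1 [17], [18]:** Let $F(x,y,z)$ be a real homogeneous polynomial of degree $n$ with $F(0,1,0)=1$. Suppose that $y\mapsto F(x,y,z)$ has only real roots for all real $x,z$. Then there are real symmetric $n\times n$ matrices $P,Q$ with $F=\det(yI-zP-xQ)$.

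### B. Previous Works

Work on the TR problem has concentrated on finding one zero of $f$. Guo *et al.* [2] used bisection. Wang *et al.* [3] gave an iteration that was identified in [1] as Newton's method, and this iteration was analyzed further in [6]–[8]. Subspace reductions have been developed for large TR problems [9] and for the uniform approximation of a parameter-dependent eigenvalue [10].

Two general upper bounds apply to a whole path. The first uses convexity: uniformly bounded, uniformly Lipschitz convex functions on an interval can be described with $O(\varepsilon^{-1/2})$ bits [12]. Approximate Lasso paths show a similar dependence on $\varepsilon$ [11]. The second counts parameters. It gives $O(m^2\log(m/\varepsilon))$ bits here, and related pseudodimension bounds are used in spectrahedral regression [13].

For lower bounds, commuting pairs supply only $O(m\log m)$ bits at inverse polynomial accuracy. We know of no earlier bound of higher order at such accuracies. The closest results concern polynomials. Nuij [14] showed that strictly hyperbolic polynomials form an open set, and Orevkov [15] constructed plane curves with quadratically many ovals of maximal depth. Neither result gives a polynomial margin. Raghavendra *et al.* [16] obtained lower bounds by perturbing a hyperbolic polynomial in many variables into a large separated family. We follow that general plan, but with only three variables.

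Our construction combines Theorem 1 with the stretching and folding of Smale's horseshoe [19]. The low-rank case uses geometrically spaced nodes in the manner of Newman [20]. The upper bound adapts Krylov approximation of resolvents, and products of two logarithms are familiar in that setting [21], [22].

## III. STABLE INTERPOLATION

We iterate a quadratic map of the plane. Each step doubles the degree of a polynomial, quadruples the number of points at which its largest root can be controlled, and loses only a constant factor in the margin.

### A. Property of a Quadratic Map

Define
$$\Phi(x,y,z)=\big(20(y-2z)(y-4z),\ \ 400(y^2-x^2-z^2),\ \ yz\big).$$
In the chart $z=1$, it induces the map
$$\phi(x,y)=\left(\frac{20(y-2)(y-4)}{y},\ \frac{400(y^2-x^2-1)}{y}\right),\qquad y\ne0.$$
Powers of $\Phi$ and $\phi$ denote iterates. A *steep graph* is a curve $\{(\xi(y),y):y\in\mathbb R\}$, where $\xi$ is continuously differentiable and $|\xi'|\le1/2$.

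**Lemma 1:** The following statements hold.

(a) The map $\phi$ sends each of the halves $y>0$ and $y<0$ of a steep graph bijectively onto a steep graph, preserving the order of ordinates.

(b) The map $\Phi$ sends the cone $y^2\ge4(x^2+z^2)$ into itself.

(c) There is a constant $C_0$ such that $\|p\|^2\le C_0\|\Phi(p)\|$ for all $p\in\mathbb R^3$.

(d) Every point of $R=[-5,5]\times[3/2,5]$ has exactly four preimages under $\phi$. They lie in $R$ and have the form $(\pm x',y')$, $(\pm x'',y'')$, where $x',x''\ge1$ and $y''-y'\ge1/2$.

*Proof:* (a) Write $(X,Y)=\phi(\xi(y),y)$ and $u=\xi/y$. Then
$$\frac{dY}{dy}=400\left(1+\frac1{y^2}+u^2-2u\xi'\right)\ge300+\frac{400}{y^2},\qquad \frac{dX}{dy}=20-\frac{160}{y^2}.$$
Hence $|dX/dY|\le1/2$. Moreover, $Y\to\mp\infty$ as $y\to0^\pm$, and $Y\to\pm\infty$ as $y\to\pm\infty$.

(b) Write $(X,Y,Z)=\Phi(x,y,z)$. In the cone, $Y\ge300y^2$, $|X|\le120y^2$, and $|Z|\le y^2/2$. Thus $Y^2\ge4(X^2+Z^2)$.

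(c) Suppose $\Phi(x,y,z)=0$. The first and third coordinates force $y=z=0$, and the second then forces $x=0$. The claim follows from homogeneity and compactness of the unit sphere.

(d) Let $(X,Y)\in R$. At $y=3/2,\,5/2,\,3,\,5$, the first coordinate of $\phi$ equals $50/3,\,-6,\,-20/3,\,12$. So the quadratic equation for $y$ has one root in $[3/2,5/2]$ and one in $[3,5]$. For either root, $x^2=y^2-1-yY/400$ lies in $[1,25]$. ■

Fix $k\ge0$ and put $n=2^{k+1}$. Write $\Phi^k=(X_k,Y_k,Z_k)$ and
$$F=Y_k^2-X_k^2-Z_k^2.$$
This polynomial is homogeneous of degree $n$.

Where the iterates are defined, write $(x_j,y_j)=\phi^j(x,y)$. Then $\Phi^j(x,y,1)=z_j(x_j,y_j,1)$, with $z_0=1$ and $z_{j+1}=z_j^2y_j$. By induction,
$$z_k=\prod_{j<k}z_jy_j. \tag{5}$$

**Lemma 2:** Let $q$ be a real homogeneous polynomial of degree $n$ such that
$$|q(p)|\le\tfrac12\|\Phi^k(p)\|^2\qquad\text{for all }p\in\mathbb R^3. \tag{6}$$
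Then there are symmetric $n\times n$ matrices $P,Q$ of norm at most 2 such that, for every real $x$, the roots of $y\mapsto(F+q)(x,y,1)$ are the eigenvalues of $P+xQ$. If $y_0,\dots,y_k$ are all positive at a root, that root is the largest eigenvalue.

*Proof:* Fix $x$. The vertical line through $(x,0)$ is a steep graph. By Lemma 1(a), removing $2^k-1$ points cuts it into $2^k$ open intervals, each of which $\phi^k$ maps onto a steep graph with $y_k$ increasing. The uppermost interval is the one on which $y_0,\dots,y_{k-1}$ are positive.

On each interval,
$$\frac{F}{\|\Phi^k\|^2}=\frac{y_k^2-x_k^2-1}{y_k^2+x_k^2+1}.$$
This ratio equals $-1$ where $y_k=0$. At both ends of the interval, $|y_k|\to\infty$ and $\limsup|x_k/y_k|\le1/2$, so its lower limit is at least $3/5$. By (6), $F+q$ has one root with $y_k<0$ and another with $y_k>0$ in every interval.

We have found $n$ distinct roots of a nonzero polynomial of degree at most $n$. They are therefore all its roots, which proves the last assertion. It also follows that the coefficient of $y^n$ is nonzero.

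Real-rootedness extends to all $z\ne0$ by homogeneity, and to $z=0$ by continuity. By Theorem 1, $F+q$ is a nonzero multiple of $\det(yI-zP-xQ)$.

Finally, Lemma 1(b) and (c) give $F\ge\frac35\|\Phi^k\|^2>0$ at every nonzero point of the cone. By (6), $F+q$ does not vanish there. Hence $\|zP+xQ\|\le2\sqrt{x^2+z^2}$. ■

### B. The Interpolation Theorem

**Theorem 2 (Stable Interpolation):** There is an absolute constant $C_2$ with the following property. For every power of two $n$, there are $N=\lceil n^2/4\rceil$ points $(u_i,v_i)$ with $|u_i|\le5$ such that, for any numbers $|e_i|\le n^{-C_2}$, some symmetric $n\times n$ matrices $P,Q$ of norm at most 2 satisfy
$$\lambda_{\max}(P+u_iQ)=v_i+e_i,\qquad i=1,\dots,N.$$

*Proof:* For $n=1$, take $u_1=v_1=0$, $P=e_1$, and $Q=0$. Now let $n=2^{k+1}$.

The point $o=(4/3,5/3)$ belongs to $R$ and satisfies $y^2-x^2-1=0$. Let $T=\phi^{-k}(o)$. By Lemma 1(d), $T$ consists of $4^k=N$ points, whose first $k$ iterates lie in $R$. These are the points $(u_i,v_i)$.

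First, we build a Lagrange basis on $T$. Let $s=(a,b)$ be one of the four preimages of a point of $R$, and let $\bar b$ be the other ordinate among these four. Define
$$G_s(x,y,z)=\frac{b^2(x+az)(y-\bar bz)}{2a(b-\bar b)}.$$
The function $G_s(x,y,1)/y^2$ equals 1 at $s$ and vanishes at the other three preimages. Its coefficients are uniformly bounded, by Lemma 1(d). For $w\in T$, put
$$q_w(p)=z^2\prod_{j<k}G_{\phi^j(w)}\big(\Phi^j(p)\big),\qquad p=(x,y,z).$$
This polynomial is homogeneous of degree $2+\sum_{j<k}2^{j+1}=n$.

By (5), in the chart $z=1$ we have $F=z_k^2\psi$ and $q_w=z_k^2\psi_w$, where
$$\psi=y_k^2-x_k^2-1,\qquad \psi_w=\prod_{j<k}\frac{G_{\phi^j(w)}(x_j,y_j,1)}{y_j^2}.$$
Clearly $\psi=0$ on $T$ and $\psi_w(w)=1$. If $w'\in T$ differs from $w$, take the last $j$ with $\phi^j(w)\ne\phi^j(w')$. These two points have the same image, so the $j$th factor vanishes and $\psi_w(w')=0$.

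Next, we bound these polynomials. Let $R'=[-6,6]\times[1,6]$. Choose an absolute constant $C_1\ge\max\{2,C_0\}$ that bounds

- all ratios $|G_s(p)|/\|p\|^2$;
- the Lipschitz constant of $\phi$ on $R'$;
- the absolute values and Lipschitz constants on $R'$ of $y^2-x^2-1$ and of all $G_s(x,y,1)/y^2$.

Write $p_j=\Phi^j(p)$. Lemma 1(c) gives $\|p_j\|^4\le C_1^2\|p_{j+1}\|^2$, so by induction
$$\|p_0\|^2\prod_{j<k}\|p_j\|^2\le C_1^{2k}\|p_k\|^2.$$
Consequently,
$$|q_w(p)|\le C_1^{3k}\|\Phi^k(p)\|^2\qquad\text{for all }p\in\mathbb R^3. \tag{7}$$

Finally, we interpolate. Set $C_2=\log_2(4C_1^4)$ and $\eta=n^{-C_2}=(4C_1^4)^{-(k+1)}$. For $w=(u_i,v_i)$, let $\tilde w=(u_i,v_i+e_i)$. By induction on $j\le k$, the $j$th iterates of $w$ and $\tilde w$ are within $C_1^j\eta\le1/2$ of each other. In particular, the iterates of $\tilde w$ stay in $R'$. For $w,w'\in T$, it follows that
$$|\psi(\tilde w)|\le C_1^{k+1}\eta,\qquad |\psi_{w'}(\tilde w)-\psi_{w'}(w)|\le kC_1^{2k}\eta\le C_1^{3k}\eta.$$

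Consider the linear system
$$\sum_{w'\in T}\alpha_{w'}\psi_{w'}(\tilde w)=-\psi(\tilde w),\qquad w\in T.$$
Its matrix differs from the identity by at most $4^kC_1^{3k}\eta\le1/2$ in the maximum row sum norm. So it has a solution with $|\alpha_w|\le2C_1^{k+1}\eta$.

Put $q=\sum_w\alpha_wq_w$. Since $2\cdot4^kC_1^{4k+1}\eta\le1/2$, inequality (7) implies (6). The polynomial $F+q$ vanishes at every $(\tilde w,1)$, and $\tilde w$ and its first $k$ iterates have positive ordinates. Lemma 2 completes the proof. ■

The order $n^2$ cannot be improved, because the pair $(P,Q)$ has only $n(n+1)$ free entries.

## IV. DESCRIPTION LENGTH OF THE PATH

### A. The Core Problem

Table I splits the space into directions that are always kept, directions that are always discarded, and a small core. The splitting does not depend on $\lambda$.

**TABLE I. CONSTRUCTION OF THE CORE**

> **Input:** A pair in $\mathcal P(m,r)$, a dimensionality $d<m$, and $0<\delta\le1/2$.
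>
> **Output:** Matrices $W_0$ and $V$.
>
> 1. Diagonalize $S_l$, with eigenvalues $b_1\le\dots\le b_m$. Let $\Pi_-$ project onto the first $\max\{d-r,0\}$ eigenvectors and $\Pi_+$ onto the last $m-d$.
> 2. Put $\tau=\delta/(8d)$, $\nu=\lceil\log_3(1/\tau)\rceil$, and $B=S_l+\tau(\Pi_+-\Pi_-)$.
> 3. Group the eigenvectors in the range of $\Pi_+$ into bins. Bin $j\ge0$ contains those whose $B$-eigenvalue has distance in $[2^j\tau,2^{j+1}\tau)$ from $b_d$. If $d>r$, do the same for $\Pi_-$, measuring distance from $b_{d-r+1}$.
> 4. Let $\mathcal V_\pm$ be spanned by the columns of $B^i\Pi S_p$, for $0\le i<\nu$ and all bin projectors $\Pi$ on the corresponding side.
> 5. Let $E_\pm$ project onto the orthogonal complement of $\mathcal V_\pm$ in the range of $\Pi_\pm$, and put $E_0=I-E_+-E_-$.
> 6. Return orthonormal bases $W_0$ of the range of $E_-$ and $V$ of the range of $E_0$.

**Theorem 3 (Core):** In Table I, $S_pW_0=0$, and $V$ has $m'=O(r\log^2(d/\delta))$ columns. For every $\lambda\ge0$, restricting (2) to matrices of the form $W=[W_0,\,VU]$ lowers the maximum by at most $\delta(1+\lambda)$.

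*Proof:* There are $O(\log(1/\tau))$ bins, each contributing at most $r\nu$ dimensions. At most $r$ eigenvectors belong to neither side. This bounds $m'$. Also, $\mathcal V_-$ contains the range of $\Pi_-S_p$, so $E_-S_p=0$.

By continuity, we may assume $\lambda>0$. Let $w_1,\dots,w_m$ be orthonormal eigenvectors of $S_p-\lambda B$, with eigenvalues $\beta_1\ge\dots\ge\beta_m$. Put $s_i=-\beta_i/\lambda$, so that
$$(B-s_iI)w_i=S_pw_i/\lambda.$$
Weyl's inequalities give $s_i\le b_d$ for $i\le d$. When $d>r$, they also give $s_i\ge b_{d-r+1}$ for $i>d$.

Take either $i\le d$ and a bin on the plus side, or $i>d$ and a bin on the minus side. Let $\Pi$ be the projector of the bin, and let $b_*$ be the midpoint of its interval of eigenvalues. On that interval, $|b_*-b|\le|b_*-s_i|/3$. The function
$$\chi(b)=\frac{1-\big((b_*-b)/(b_*-s_i)\big)^\nu}{b-s_i}$$
is a polynomial of degree $\nu-1$. The vector $\chi(B)\Pi S_pw_i/\lambda$ lies in $\mathcal V_\pm$ and differs from $\Pi w_i$ by at most $3^{-\nu}\|\Pi w_i\|\le\tau\|\Pi w_i\|$.

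Let $\Gamma$ project onto the span of $w_1,\dots,w_d$. Summing the squared errors over bins and over $i$ gives
$$\|E_+\Gamma\|_F^2\le d\tau^2,\qquad\|E_-(I-\Gamma)\|_F^2\le\tau^2\,\mathrm{Tr}\,\Pi_-\le d\tau^2.$$
Hence $\Gamma'=E_-+E_0\Gamma E_0$ satisfies $\|\Gamma-\Gamma'\|_F^2\le4d\tau^2$.

Let $\Gamma''$ be the spectral projector of $\Gamma'$ for its eigenvalues above $1/2$. It is a nearest orthogonal projector to $\Gamma'$ in the Frobenius norm, so $\|\Gamma-\Gamma''\|_F\le4\tau\sqrt d<1$. Thus $\Gamma''$ has rank $d$. By the block form of $\Gamma'$, it equals $WW^T$ for some $W=[W_0,\,VU]$.

Put $S=S_p-\lambda S_l$. Since $\|B-S_l\|\le\tau$, we have $\mathrm{Tr}[S\Gamma]\ge f(\lambda)-2d\tau\lambda$. Since $\Gamma-\Gamma''$ has rank at most $2d$,
$$|\mathrm{Tr}[S(\Gamma-\Gamma'')]|\le(1+\lambda)\sqrt{2d}\cdot4\tau\sqrt d\le6d\tau(1+\lambda).$$
The total loss is at most $8d\tau(1+\lambda)=\delta(1+\lambda)$. ■

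### B. Low-Rank Case

For the lower bound, we need many independent copies of Theorem 2. A direct sum would multiply the rank of $S_p$. Instead, we place the copies at different arguments of one rational matrix function.

**Lemma 3:** There is an absolute constant $C_3$ with the following property. Let $t\ge1$ be an integer, $K=e^{C_3\sqrt t}$, and $0<h\le K^{-2}$. Then $K\ge2t$, and there are numbers $b_1,\dots,b_{2t}\in[1/K,1]$ and $\mu_1,\dots,\mu_t$, with $[\mu_j-5h,\mu_j+5h]\subset[1/K,1]$, for which the following holds.

For any symmetric $n\times n$ matrices $P_j,Q_j$ of norm at most 2, there are symmetric $M_l$ of norm at most $K$ such that $M(\mu)=\sum_lM_l/(\mu+b_l)$ satisfies
$$\|M(\mu_j+hx)-h(P_j+xQ_j)\|\le Kh^2,\qquad|x|\le5,\quad1\le j\le t. \tag{8}$$

*Proof:* Put $\theta=1/\sqrt t$, $b_l=e^{-l\theta}$, and $\mu_j=e^{-(2j-1/2)\theta}$. All these numbers are at least $e^{-2\sqrt t}$, and $\mu_j\le1-\theta/2$. This gives the inclusions when $C_3$ is large.

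The function $\ln\coth u$ is decreasing and has integral $\pi^2/8$ over $(0,\infty)$. Therefore
$$\prod_{l\ne k}\frac{b_k+b_l}{|b_k-b_l|}\le\prod_{s\ge1}\coth^2(s\theta/2)\le e^{5\sqrt t}. \tag{9}$$
The same bound holds for the sequence $\mu_j$. For $\mu\ge0$, we also have
$$(\mu+\mu_i)^2\le(\mu+b_{2i-1})(\mu+b_{2i})\le\cosh(\theta/2)(\mu+\mu_i)^2, \tag{10}$$
and $\cosh^t(\theta/2)\le e^{1/8}$.

Define
$$\pi_j(\mu)=\frac{\prod_{i\ne j}(\mu-\mu_i)^2}{\prod_l(\mu+b_l)},\qquad\omega_j(\mu)=\frac{\pi_j(\mu)}{\pi_j(\mu_j)}.$$
By (9) and (10), $\pi_j(\mu_j)\ge\frac14e^{-1/8-10\sqrt t}$. The residue of $\pi_j$ at $-b_k$ has absolute value
$$\frac{\prod_{i\ne j}(b_k+\mu_i)^2}{\prod_{l\ne k}|b_l-b_k|}\le\frac{2b_k}{(b_k+\mu_j)^2}\,e^{5\sqrt t}\le2e^{7\sqrt t}.$$
Thus all residues of $\omega_j$ are bounded by $e^{O(\sqrt t)}$.

Now set
$$M(\mu)=\sum_j\omega_j(\mu)\big(hP_j+(\mu-\mu_j)Q_j\big).$$
This function vanishes at infinity and has only simple poles, located at the points $-b_l$. It therefore has the required form, with $\|M_l\|\le e^{O(\sqrt t)}$. The partial fraction expansions also bound $|\omega_j'|$ and $\|M''\|$ by $e^{O(\sqrt t)}$ on $\mu\ge0$.

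For $i\ne j$, the function $\omega_i$ has a double zero at $\mu_j$. Hence
$$M(\mu_j)=hP_j,\qquad M'(\mu_j)=Q_j+h\omega_j'(\mu_j)P_j.$$
Taylor's formula gives (8) when $C_3$ is large enough. ■

### C. The Main Result

**Theorem 4 (Description Length):** There is an absolute constant $C$ such that, for $1\le r\le m$, $1\le d\le m/2$, and $0<\varepsilon\le(2rd)^{-C}$,
$$H_{\rm TD}=\Theta(rDL)\qquad\text{and}\qquad H_{\rm TR}=\Theta(rDL),$$
with $D$ and $L$ as in (1). The lower bounds remain valid if the null space of $S_l$ is required to have dimension less than $d$.

*Proof:* We first prove the upper bounds. Apply Theorem 3 with $\delta=\varepsilon^3/8$. Since $\ln(rd)=O(L)$, the core has size $m'=O(D)$. Up to an error $\delta(1+\lambda)$, the function $f$ equals $-\lambda\,\mathrm{Tr}[W_0^TS_lW_0]$ plus the sum of the $d'$ largest eigenvalues of $V^T(S_p-\lambda S_l)V$, for a fixed $d'\le m'$.

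Rotate $V$ so that $V^TS_lV$ is diagonal, and write $V^TS_pV=YY^T$ with $Y$ of size $m'\times r$. Store $m'$, $d'$, the trace above, the diagonal entries, and $Y$. These are $O(rm')$ numbers, and $\ln(rm'd)=O(L)$. By Weyl's inequality, $O(L)$ bits for each number make the additional error at most $\delta(1+\lambda)$.

Two pairs with the same code therefore satisfy
$$|f(\lambda)-\tilde f(\lambda)|\le\varepsilon^3(1+\lambda)/2,\qquad\lambda\ge0.$$
This is at most $\varepsilon$ on $[0,1]$. By (4), their regularized TR values differ by at most $\varepsilon^3(1+1/\gamma)/(2d\gamma)\le\varepsilon$ for $\gamma\ge\varepsilon$. The decoder returns the path of a fixed representative of each code.

We prove the lower bounds in four steps.

*1) Parameters.* Let $n$ be the largest power of two not exceeding $\max\{1,r/4\}$. Then $n\ge r/8$ and $2n\le m-d+1$. Put
$$t=\min\left\{\left\lfloor\frac{m-d+1}{2n}\right\rfloor,\ \left\lfloor\Big(\frac{L}{40C_3}\Big)^2\right\rfloor\right\},$$
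and set $K=e^{C_3\sqrt t}$, $\eta=n^{-C_2}$, and $h=\varepsilon^{1/4}$. If $C$ is large enough, then $t\ge1$, $tn=\Omega(D)$, and
$$2\le K\le\varepsilon^{-1/40},\qquad d\le\varepsilon^{-1/40},\qquad\eta\ge\varepsilon^{1/40}. \tag{11}$$
In particular, $h\le K^{-2}$.

Let $(e_{ji})$ range over all $t\times N$ arrays of integer multiples of $3Kh$ in $[-\eta,\eta]$, where $N=\lceil n^2/4\rceil$. By (11), each entry has at least $\eta/(3Kh)\ge\varepsilon^{-1/8}$ possible values. So the logarithm of the number of arrays is $\Omega(tNL)=\Omega(rDL)$.

*2) The matrices.* For each row $j$ of an array, take $P_j,Q_j$ from Theorem 2. Then take $M_l$ from Lemma 3, and put $R_l=K^{-5}(2KI+M_l)$. Thus
$$K^{-4}I\preceq R_l\preceq3K^{-4}I.$$
Let $A$ be the $2tn\times n$ matrix obtained by stacking the matrices $R_l^{1/2}$, and let $B=\mathrm{diag}(b_1I_n,\dots,b_{2t}I_n)$. We have $\|AA^T\|\le6tK^{-4}\le1$.

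Set $\sigma=1$ if $d\ge2$ and $r\ge2$, and $\sigma=0$ otherwise. Define
$$S_p=\mathrm{diag}(\sigma,0,\dots,0)\oplus\tfrac12AA^T\oplus0,\qquad S_l=0\oplus\tfrac12(B+\sigma I)\oplus I. \tag{12}$$
The three blocks have sizes $d-1$, $2tn$, and $m-d+1-2tn$. The rank of $S_p$ is at most $n+\sigma\le r$, so the pair belongs to $\mathcal P(m,r)$. The null space of $S_l$ has dimension $d-1$.

For $0\le\mu\le1$, put
$$g(\mu)=\lambda_{\max}\big(A^T(B+\mu I)^{-1}A\big)=2K^{-4}\sum_l\frac1{\mu+b_l}+K^{-5}\lambda_{\max}(M(\mu)). \tag{13}$$
The bounds on $R_l$ give $K^{-4}\le g(\mu)\le1$. The first equality says that $g(\mu)$ is the least $\lambda$ for which $AA^T\preceq\lambda(B+\mu I)$.

*3) Separation of the trace differences.* Take two distinct arrays, and mark the objects of the second by a tilde. We may assume that $e_{ji}-\tilde e_{ji}\ge3Kh$ for some $j,i$. Let $\mu=\mu_j+hu_i\in[1/K,1]$. By Theorem 2, (8), and (13),
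$$g(\mu)-\tilde g(\mu)\ge K^{-5}(3Kh^2-2Kh^2)=h^2K^{-4}. \tag{14}$$

Put $\lambda=g(\mu)$. The largest eigenvalue of the middle block of $S_p-\lambda S_l$ is $\beta=\lambda(\mu-\sigma)/2$. For the second array,
$$\tilde A\tilde A^T-\lambda(B+\mu I)\preceq-\big(g(\mu)-\tilde g(\mu)\big)(B+\mu I)\preceq-2h^2K^{-5}I,$$
so $\tilde\beta\le\beta-h^2K^{-5}$.

We claim that $f(\lambda)=\sigma+\beta$ and $\tilde f(\lambda)=\sigma+\tilde\beta$. The eigenvalues of the third block equal $-\lambda$ and do not exceed any other eigenvalue. This proves the claim for $d=1$.

For $d\ge2$, it suffices that each middle block have at most one positive eigenvalue. If $r=1$, this follows from the rank. If $r\ge2$, then $\sigma=1$ and $\tilde\beta\le\beta\le0$. The claim follows, and by (11),
$$f(\lambda)-\tilde f(\lambda)\ge h^2K^{-5}>2\varepsilon.$$
This proves the lower bound for $H_{\rm TD}$.

*4) Separation of the trace ratios.* Put $\gamma=f(\lambda)/(d\lambda)$, so that $\lambda^*(\gamma)=\lambda$. If $\sigma=0$, then $\gamma=\mu/(2d)$. If $\sigma=1$, then $f(\lambda)\ge1/2$ and $\gamma\ge1/(2d)$. In both cases $\gamma\ge1/(2dK)\ge\varepsilon$. Also $f(\lambda)\le1$, so $d\gamma\le K^4$.

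For the second pair, the function (4) is $(d+K^4)$-Lipschitz, and its value at $\lambda$ is at most $-h^2K^{-5}$. By (11),
$$\lambda^*(\gamma)-\tilde\lambda^*(\gamma)\ge\frac{h^2K^{-5}}{d+K^4}\ge\tfrac12\varepsilon^{29/40}>2\varepsilon.$$
This proves the lower bound for $H_{\rm TR}$. ■

## V. DISCUSSION

### A. Decomposed Newton's Method

The method of [1] replaces $S_p$ and $S_l$ by their diagonals in the current eigenbasis. Its local model is therefore a commuting pair. The next theorem locates the accuracy beyond which no summary of this size can describe $f$ globally. It also covers accuracies coarser than those of Theorem 4.

**Theorem 5:** Fix $d\ge1$ and $a>0$. Let $r=m$, $\varepsilon=m^{-a}$, and $m\to\infty$, with implied constants depending on $d$ and $a$.

1. If $a\le2$, then $H_{\rm TD}=\Theta(m^{a/2})$, and commuting pairs attain the lower bound.
2. If $a>2$, then $H_{\rm TD}=\Omega(m^{1+\kappa})$ with $\kappa=\min\{1,(a-2)/C_2\}$, whereas $O(m\log m)$ bits suffice for commuting pairs.

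*Proof:* On $[0,1]$, the function $f$ is convex, bounded by $d$ in absolute value, and $d$-Lipschitz. Hence $H_{\rm TD}=O(\varepsilon^{-1/2})$ by [12]. For a commuting pair, it suffices to round the $m$ pairs of joint eigenvalues.

For the lower bounds, let $n$ be a power of two and let $tn\le m/2$. Put $\zeta=10^{-3}$ and $\lambda_j=(j-\frac12)/t$ for $1\le j\le t$. Let $\ell_j$ be the tangent line at $\lambda_j$ to the parabola $\rho(\lambda)=\frac12-\frac\lambda2+\frac{\lambda^2}8$.

For each array of numbers $e_{ji}=\pm n^{-C_2}$, take $P_j,Q_j$ from Theorem 2. Form the direct sum of the $t$ pencils
$$\ell_j(\lambda)I+\zeta t^{-2}\big(P_j+20t(\lambda-\lambda_j)Q_j\big).$$
Written as $S_p-\lambda S_l$, each pencil has both coefficients within $42\zeta$ of scalar matrices with values in $[1/4,1/2]$. Add $d-1$ coordinates with $(S_p,S_l)=(1,0)$, and fill the remaining ones with $(0,1)$. The result lies in $\mathcal P(m,m)$.

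Suppose $|\lambda-\lambda_j|\le1/(4t)$. The largest eigenvalue of block $j$ is at least $\rho(\lambda)-t^{-2}(1/128+12\zeta)$. For another block $j'$, put $s=t|\lambda-\lambda_{j'}|\ge3/4$. Its largest eigenvalue is at most
$$\rho(\lambda)-t^{-2}\big(s^2/8-\zeta(2+40s)\big),$$
which is smaller. At $\lambda=\lambda_j+u_i/(20t)$, we therefore have
$$f(\lambda)=d-1+\ell_j(\lambda)+\zeta t^{-2}(v_i+e_{ji}).$$
It follows that $H_{\rm TD}\ge t\lceil n^2/4\rceil$ whenever $\zeta t^{-2}n^{-C_2}>\varepsilon$.

For $a\le2$, choose $n=1$ and $t=\lfloor m^{a/2}/100\rfloor$, which gives diagonal matrices. For $a>2$, let $n$ be the largest power of two not exceeding $\min\{m/2,(\zeta m^{a-2})^{1/C_2}\}$, and let $t=\lfloor m/(2n)\rfloor$. The bound is then $\Omega(mn)=\Omega(m^{1+\kappa})$. ■

### B. Reduced Models

The core of Table I cannot be made essentially smaller, even if the smaller problem is not obtained by projection.

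**Corollary 1:** Assume the hypotheses of Theorem 4, and let $m'\ge1$. Suppose that, for every pair in $\mathcal P(m,r)$, the function $f$ is within $\varepsilon/2$ on $[0,1]$ of $f_0(\lambda)-s\lambda$. Here $0\le s\le d$, and $f_0$ is a trace difference function, of any reduced dimensionality, of a pair in $\mathcal P(m',\min\{r,m'\})$. Then $m'=\Omega(D)$.

*Proof:* We may assume $m'\le D$. Rounding as in the proof of Theorem 4 gives $H_{\rm TD}=O(rm'L)$. Compare this with $H_{\rm TD}=\Omega(rDL)$. ■

### C. Choice of the Regularization Parameter

The optimal projection, and not only its value, can depend on the parameter in an arbitrary way at many points.

**Corollary 2:** Let $d=1$, $m\ge4$, $2\le r\le m$, and $\varepsilon\le(2r)^{-C}$. There are $J=\Omega(rD)$ parameters $\gamma_i\ge\varepsilon$ and an orthogonal splitting $\mathbb R^m=\mathcal E_0\oplus\mathcal E_1$ with the following property. For every word $(a_1,\dots,a_J)\in\{0,1\}^J$, there is a pair in $\mathcal P(m,r)$ whose optimal direction at each $\gamma_i$ lies in $\mathcal E_{a_i}$. Every direction in the other subspace has a ratio smaller by more than $\varepsilon$.

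*Proof:* Apply construction (12) with $\lfloor m/2\rfloor$ and $\lfloor r/2\rfloor$. Take the direct sum of the pair for the zero array and the pair for the array with entries $\pm3Kh$ prescribed by the word. If $m$ is odd, add one coordinate with $(S_p,S_l)=(0,1)$ to the second summand.

The optimal ratio of each summand at $\gamma=\mu/2$ is its value $g(\mu)$. At each of the $tN$ points $\mu_j+hu_i$, inequality (14) shows that the prescribed summand wins by at least $h^2K^{-4}>\varepsilon$. ■

## VI. CONCLUSION

For normalized scatter matrices, $d\le m/2$, and $\varepsilon\le(2rd)^{-C}$, we have determined the worst-case description length of the TR path up to constant factors. The result has two parts: 1) without a rank restriction, the path needs the same order of bits as the matrices themselves; and 2) with a numerator of rank at most $r$, it is captured by a core of optimal size $\Theta(\min\{m,r\log^2(1/\varepsilon)\})$.

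For $r=m$ and fixed $d$, general pairs become polynomially richer than commuting pairs exactly when the accuracy exponent exceeds two. The exact order of the description length between accuracy $m^{-2}$ and the range of Theorem 4 remains open.
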